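# The Price in Unlabeled Data of Active Multi-distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-distribution learning, one classifier must have small error on each of $k$ distributions. For a realizable class of VC dimension $d$, a passive learner reaches error $\varepsilon$ with $\widetilde O((d+k)/\varepsilon)$ examples. An active learner needs only $\widetilde O(\theta(d+k))$ labels, where $\theta$ bounds the disagreement coefficients, but that guarantee treats unlabeled data as free. For $k=1$, one algorithm meets both bounds.

We show that for general $k$ no algorithm does, and we determine the whole tradeoff. Given $M$ examples, where $M$ is at least the passive sample size, the minimax label complexity is
$$\widetilde\Theta\Big(\theta(d+k)+\frac k\varepsilon\min\Big\{1,\frac{\theta kd}{M}\Big\}\Big).$$
For small $\varepsilon$, the optimal number of labels therefore costs $\widetilde\Theta((d+k\min\{d,k\})/\varepsilon)$ examples. The upper bound tolerates an optimal error $\nu\le\varepsilon/2$. For larger $\nu$, we attain the label bound of Zhang and Zhou (2025) at the passive sample size. Finally, if learning parity with noise rate $d^{-\kappa}$ is hard, then polynomial-time learners need $\Omega(\theta kd^{\kappa})$ labels on a class that is easy to learn passively.

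## 1 Introduction

Multi-distribution learning (MDL) asks for a classifier that serves several populations at once (Blum et al., 2017; Haghtalab et al., 2022). The learner has a class $\mathcal H$ of VC dimension $d$ and can sample from distributions $D_1,\dots,D_k$. Its largest error over these distributions must be at most $\nu+\varepsilon$, where $\nu$ is the best value attained in $\mathcal H$. A central finding is that the cost is additive in $d$ and $k$: when $\nu=0$, a total of $\widetilde O((d+k)/\varepsilon)$ examples suffices.

An active learner sees examples without labels and chooses which labels to request. Rittler and Chaudhuri (2023) began the study of active MDL. Their realizable label bound is $\widetilde O(\theta kd)$, where $\theta$ is the largest disagreement coefficient of the $k$ distributions. Zhang and Zhou (2025) reduced this to the optimal $\widetilde O(\theta(d+k))$. Table 1 collects these results.

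| | Examples | Labels |
|---|---|---|
| Active, $k=1$ (Cohn et al., 1994; Hanneke, 2014) | $\widetilde O(d/\varepsilon)$ | $\widetilde O(\theta d)$ |
| Passive MDL (Blum et al., 2017) | $\widetilde O((d+k)/\varepsilon)$ | $\widetilde O((d+k)/\varepsilon)$ |
| Active MDL (Rittler and Chaudhuri, 2023) | unrestricted | $\widetilde O(\theta kd)$ |
| Active MDL (Zhang and Zhou, 2025) | unrestricted | $\widetilde O(\theta(d+k))$ |

*Table 1: Earlier bounds in the realizable setting.*

With one distribution there is little reason to count unlabeled examples, because the disagreement-based learner reads no more of them than a passive learner does. With $k$ distributions the matter is less clear. Zhang and Zhou update their version space using exact distances between hypotheses under every $D_i$. The standard way to estimate these distances takes $\widetilde O(d/\varepsilon)$ examples from each distribution. So the product $kd$, having left the label bound, reappears in the amount of data collected. This raises two questions:

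> *Can one MDL algorithm be optimal in both examples and labels? If not, how many labels are needed for a given number of examples?*

### 1.1 Our Contributions

The answer to the first question is no. We answer the second up to logarithmic factors.

1. For $\varepsilon\ge2\nu$ and any budget $M$ above the passive sample size, we give a learner that uses $\widetilde O(\theta(d+k)+\frac k\varepsilon\min\{1,\theta kd/M\})$ labels (Section 4).

2. We prove a matching lower bound, which holds for realizable instances and for improper, randomized learners (Section 6.1). When $k\ge d\ge1/\varepsilon$, a learner limited to the passive sample size saves at most a polylogarithmic factor in labels, even if $\theta=O(1)$.

3. For $\varepsilon<2\nu$, we obtain the agnostic label bound of Zhang and Zhou from only $\widetilde O((d+k)\nu/\varepsilon^2)$ examples, which is their passive sample size (Section 5).

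4. Assuming that low-noise learning parity with noise (LPN) is hard, the additive label bound cannot in general be achieved in polynomial time (Section 6.2). This holds for a class in which consistent hypotheses can be found by Gaussian elimination.

Table 2 displays the tradeoff.

| Examples $M$ | Minimax labels |
|---|---|
| $M\le\theta kd$ | $\theta d+k/\varepsilon$ |
| $\theta kd\le M\le k\min\{d,k\}/\varepsilon$ | $\theta k^2d/(M\varepsilon)$ |
| $M\ge k\min\{d,k\}/\varepsilon$ | $\theta(d+k)$ |

*Table 2: Our realizable rates, up to logarithmic factors, for $M$ above the passive sample size. Some ranges may be empty.*

## 2 Related Work

**Multi-Distribution Learning.** Chen et al. (2018) and Nguyen and Zakynthinou (2018) sharpened the realizable bound of Blum et al. (2017). Haghtalab et al. (2022) treated the agnostic problem as a zero-sum game. Zhang et al. (2024) and Peng (2024) then obtained $\widetilde O((d+k)/\varepsilon^2)$ for VC classes, which Zhang and Zhou (2025) refined to $\widetilde O((d+k)(\nu+\varepsilon)/\varepsilon^2)$. Hanashiro et al. (2026) show that certifying near-optimality on each distribution is a bottleneck for passive learners under bounded noise. Certification also drives our tradeoff, but here it does so without any noise.

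Our algorithm takes its phases and its imputed labels from Zhang and Zhou. It takes the Hedge dynamics and the reuse of samples from Zhang et al. (2024), whose bound on the Hedge trajectory we reprove in the form we need. The new algorithmic ingredient is a way to compute best responses with few labels when distances under the individual $D_i$ cannot be estimated.

**Active Learning.** Disagreement-based learning goes back to Cohn et al. (1994); see Hanneke (2007, 2014) and Dasgupta et al. (2007). Dasgupta (2005) showed that a larger unlabeled sample can reduce the number of labels, and Hanneke and Yang (2015) studied minimax rates when that sample is unlimited. Diakonikolas et al. (2024) and Sharma (2026) prove label lower bounds for pools of limited size. These results concern one distribution, where $\widetilde O(\theta d)$ labels are always achievable at the passive sample size. Our query rule resembles the step of Hanneke (2025) that sets aside regions on which two hypotheses disagree.

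Hiding a parity in a distribution by LPN is an idea of Kearns et al. (1994). Golowich et al. (2024) use LPN to separate reinforcement learning from regression.

## 3 Problem Definition and Notations

An instance consists of distributions $D_1,\dots,D_k$ on $\mathcal X\times\{-1,+1\}$. The class $\mathcal H$ has VC dimension at most $d\ge1$ and satisfies the usual measurability conditions. Write
$$L_i(h)=\Pr_{D_i}[h(x)\ne y],\qquad \rho_i(h,h')=\Pr_{D_i}[h(x)\ne h'(x)],$$
and let $L=\max_iL_i$ and $\rho=\max_i\rho_i$. Let $h^*$ minimize $L$ over $\mathcal H$, and put $\nu=L(h^*)$. As in Zhang and Zhou (2025), the learner knows $\nu$.

The error of a randomized classifier is averaged over its randomness. Our learners return mixtures of members of $\mathcal H$. Our lower bounds allow any randomized classifier.

For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ differ. Let $\mathbf B_i(r)=\{h\in\mathcal H:\rho_i(h,h^*)\le r\}$, and define
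$$\theta_{\max}(r_0)=\max_i\sup_{r\ge r_0}\frac{\Pr_{D_i}[x\in \mathrm{DIS}(\mathbf B_i(r))]}{r},\qquad \theta=\max\{1,\theta_{\max}(\nu+\varepsilon)\}.$$

At each step the learner either *draws* an example from a distribution of its choice and sees only $x$, or *queries* the label of an example it has drawn. We count draws and queries separately. No example needs to be queried twice.

Let $\Lambda(M)=\Lambda(M;d,k,\vartheta,\varepsilon)$ be the least $q$ with the following property. For every class of VC dimension at most $d$, some learner making at most $M$ draws and $q$ queries achieves $L\le\varepsilon$ with probability at least $0.9$ on every instance with $\nu=0$ and $\theta_{\max}(\varepsilon)\le\vartheta$. If no such $q$ exists, $\Lambda(M)=\infty$.

Throughout, $\varepsilon,\delta\in(0,1)$ and $\log$ has base 2. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $k$, the inverse accuracy and the inverse failure probability.

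## 4 Large $\varepsilon$ Regime

We begin with instances whose noise is below the target accuracy. This includes all realizable instances.

**Assumption 1.** $\varepsilon\ge2\nu$.

An MDL algorithm uses labels for two tasks. It *trains* candidates on mixtures of the distributions, and it *tests* them on each distribution.

Suppose we can afford $m\le d/\varepsilon$ unlabeled examples per distribution. These determine distances only to within about $d/m$, so they confine the uncertain labels to a region of mass about $\theta d/m$. Running a passive learner and querying in this region would cost about $\frac{d+k}{\varepsilon}\cdot\frac{\theta d}{m}$ labels, which is suboptimal when $d\gg k$. The next lemma removes the dependence on $m$ from training altogether. The procedure is described in Section 5.1.

**Lemma 1.** *Let $0<\alpha\le r\le1$. Let $h^*\in\mathcal H$ be any hypothesis with $L(h^*)\le r$, and let $\theta\ge\max\{1,\theta_{\max}(5r)\}$, with balls centered at this $h^*$. Let $g$ be a deterministic classifier with $\rho(g,h^*)\le r$. With probability at least $1-\delta$, the procedure* Refine$(g,r,\alpha,\delta)$:

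1. *returns a mixture $f$ with $L(f)\le L(h^*)+\alpha$;*
2. *draws $\widetilde O((d+k)r/\alpha^2)$ examples;*
3. *makes $\widetilde O(\theta(d+k)r^2/\alpha^2)$ queries, apart from those on test examples;*
4. *queries $\widetilde O(r/\alpha^2)$ test examples from each $D_i$, each of them a fresh draw.*

Algorithm 1 calls Refine at geometrically decreasing accuracies. It uses its extra examples to reduce the cost of item 4.

> **Algorithm 1: Active MDL with limited unlabeled data**
>
> **Input:** $\varepsilon$, $\delta$, $\nu$ and an integer $m\ge0$.
>
> Set $j_0=\lceil\log(2/\varepsilon)\rceil$, $\delta'=\delta/(3j_0)$ and $\Gamma'=\ln(2k(2m+1)^d/\delta')$. Choose any $f_0\in\mathcal H$. For $j=1,\dots,j_0$:
>
> 1. Set $\alpha_j=2^{-j}$ and $r_j=\min\{1,5\nu+4\alpha_j\}$. Let $g_j$ be the majority vote of $f_{j-1}$.
> 2. If $m\ge1$, draw $m$ examples from each $D_i$. Let $V_j$ contain the $h\in\mathcal H$ that differ from $g_j$ on at most $2r_jm+6\Gamma'$ examples of each sample.
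> 3. Set $f_j=\text{Refine}(g_j,r_j,\alpha_j,\delta')$. If $m\ge1$, answer its queries outside $\mathrm{DIS}(V_j)$ with the common prediction of $V_j$, at no cost.
>
> **Return** $f_{j_0}$.

**Theorem 2.** *Under Assumption 1, run Algorithm 1 with $1\le m\le d/\varepsilon$. With probability at least $1-\delta$, it returns $f$ with $L(f)\le\nu+\varepsilon$, draws $\widetilde O((d+k)/\varepsilon)+kmj_0$ examples, and queries*
$$\widetilde O\Big(\theta(d+k)+\frac k\varepsilon\min\Big\{1,\frac{\theta d}{m}\Big\}\Big)$$
*labels.*

The algorithm does not need to know $\theta$. Taking $m=\lfloor\min\{d,k\}/\varepsilon\rfloor$ gives $\widetilde O(\theta(d+k))$ labels from $\widetilde O((d+k\min\{d,k\})/\varepsilon)$ examples. In particular, both resources can be optimal together when $k\le\sqrt d$. The proof is in Appendix A.

## 5 Small $\varepsilon$ Regime

When $\varepsilon<2\nu$, the label bound of Zhang and Zhou contains a term $k\nu/\varepsilon^2$. This is enough to pay for every test example, so Step 2 of Algorithm 1 can be omitted.

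**Theorem 3.** *For any $\nu$, run Algorithm 1 with $m=0$. With probability at least $1-\delta$, it returns $f$ with $L(f)\le\nu+\varepsilon$, draws $\widetilde O((d+k)(\nu+\varepsilon)/\varepsilon^2)$ examples, and queries*
$$\widetilde O\Big(\frac{\theta(d+k)(\nu+\varepsilon)^2}{\varepsilon^2}+\frac{k(\nu+\varepsilon)}{\varepsilon^2}\Big)$$
*labels.*

In this regime, one algorithm thus meets both the active and the passive bound of Zhang and Zhou. The proof is also in Appendix A.

### 5.1 Training Without Estimating Distances

We now describe Refine. It groups examples into *batches* of $n=\widetilde O(1/r)$ draws from a single distribution. For a batch $Z$, let $u(h,Z)$ be the fraction of its examples on which $h\ne g$. Say that $h$ is *close on* $Z$ if $u(h,Z)\le2r$.

A hypothesis receives credit for correcting $g$ only on batches where it is close:
$$\phi(h,Z)=I(h\text{ is close on }Z)\cdot\frac1n\,\#\{(x,y)\in Z:h(x)=y\ne g(x)\}\in[0,2r].$$
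Let $u_i(h)=\rho_i(h,g)$ and $\phi_i(h)$ be the means of $u$ and $\phi$ under $Z\sim D_i^n$. We replace the error $L_i$ by
$$\widetilde L_i(h)=L_i(g)+u_i(h)-2\phi_i(h).$$
This never underestimates $L_i(h)$, and it is almost exact for $h^*$.

Refine keeps a pool of batches. Let $A(h)$ be the set of pool examples on which $h\ne g$ and that lie in a batch on which $h$ is close. These are the only examples whose labels affect the credit of $h$.

The parameters are as follows, with $C$ a sufficiently large absolute constant:
$$\delta_0=\frac{\delta^2}{100},\qquad \beta=\frac\alpha5,\qquad \eta=\frac{\beta}{6r},\qquad \iota=\ln\frac{dk}{\alpha\delta_0},\qquad n=\Big\lceil\frac{C\iota}{r}\Big\rceil,$$
$$N=\Big\lceil\frac{C(d+k)\iota r^2}{\alpha^2}\Big\rceil,\qquad \Gamma=\ln\frac{2(N+1)^k(2kNn+1)^d}{\delta_0},\qquad U=10rn\Gamma.$$
Let $T$ be the least power of two that is at least $2\ln(k/\delta_0)/(\eta\beta)$.

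> **Algorithm 2: Refine$(g,r,\alpha,\delta)$**
>
> Start with an empty pool and uniform weights $w^1$ on $[k]$. For $t=1,\dots,T$:
>
> 1. For each $i$, extend the pool to $N_i=\lceil N\max_{s\le t}w^s_i\rceil$ batches $Z_{i,1},\dots,Z_{i,N_i}$ from $D_i$.
> 2. While some $h\in\mathcal H$ has more than $2U$ unqueried examples in $A(h)$, query all of them.
> 3. Let $\phi^Q$ be $\phi$ with the count restricted to queried examples. Choose $h^t\in\mathcal H$ minimizing
> $$\widehat J(h)=\sum_i\frac{w_i^t}{N_i}\sum_{j\le N_i}\big(u(h,Z_{i,j})-2\phi^Q(h,Z_{i,j})\big).$$
> 4. For each $i$, draw and query a test example $(x,y)$ from $D_i$. If $h^t(x)=y\ne g(x)$, complete it to a batch with $n-1$ unlabeled draws, and set $\xi_i^t=0$ if $h^t$ is close on that batch and $\xi^t_i=2$ if not. In every other case, set $\xi_i^t=I(h^t(x)\ne y)$.
> 5. Set $w_i^{t+1}\propto w_i^te^{\eta\xi_i^t}$.
>
> **Return** the uniform mixture of $h^1,\dots,h^T$.
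>
> **Restart** with fresh data as soon as $\sum_i\max_{s\le t}w_i^s>64\ln(k/\delta_0)\log^2T$, or $g$ has erred on more than $8rkT$ test examples.

Step 2 is where labels are saved. A hypothesis can look close on a batch while being far from $g$ under that batch's distribution. However, each hypothesis does this on only $O(\Gamma)$ batches of the entire pool. So all but $U$ examples of $A(h)$ lie in fixed regions of mass $O(\theta r)$. The learner cannot identify these regions, but at least half of its queries in Step 2 fall inside them. Appendix B gives the proof.

## 6 Lower Bounds

Both lower bounds use the same class. Give each distribution $b$ *cells*, and let
$$\mathcal X=\{\bot\}\cup\big(([k]\times[b])\times\mathbb F_2^d\big).$$
For a cell $c$ and $w\in\mathbb F_2^d$, let $h_{c,w}$ be positive exactly on the points $(c,x)$ with $\langle w,x\rangle=1$. Call this class $\mathcal H_{\rm par}$. A shattered set lies in one cell, where there are only $2^d$ patterns, so the VC dimension is at most $d$.

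### 6.1 Lower Bound for a Limited Number of Examples

**Theorem 4.** *Let $d\ge8$, $k\ge1$, $\vartheta\ge32$ and $\varepsilon\le1/(3\vartheta)$. For every $M$,*
$$\Lambda(M)\ge\frac{k}{60\varepsilon}\min\Big\{1,\frac{\vartheta kd}{30M}\Big\}.$$
*Moreover, $\Lambda(M)=\Omega(\vartheta(d+k))$, and $\Lambda(M)=\infty$ if $M<(d+k)/(20\varepsilon)$.*

The displayed inequality is the new part. Bounds of the other two kinds are known, and we prove them only to have them under the same hypotheses.

In the construction, most of the mass of each cell lies on a hidden hyperplane. The learner has to query an example off this hyperplane in almost every cell. With many examples from a cell, it can find the hyperplane and use a single query. With at most $d-4$ examples, the vectors are typically linearly independent and reveal almost nothing about which ones lie off the hyperplane. The proof is in Appendix C.

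**Corollary 5.** *Under the hypotheses of Theorem 4, there is $M_0=\widetilde O((d+k)/\varepsilon)$ such that for all $M\ge M_0$,*
$$\Lambda(M)=\widetilde\Theta\Big(\vartheta(d+k)+\frac k\varepsilon\min\Big\{1,\frac{\vartheta kd}{M}\Big\}\Big).$$
*Furthermore, if $K\ge1$ and $\Lambda(M)\le K\vartheta(d+k)<k/(60\varepsilon)$, then $M=\Omega\big((d+k\min\{d,k\})/(K\varepsilon)\big)$.*

*Proof.* For the upper bound, apply Theorem 2 with $\delta=0.1$ and $m=\lfloor\min\{d/\varepsilon,M/(2kj_0)\}\rfloor$, and stop the algorithm if it exceeds either budget. The lower bound is Theorem 4. Under the condition in the last statement, that theorem gives both $M\ge k^2d/(1800K\varepsilon(d+k))$ and $M\ge(d+k)/(20\varepsilon)$. ∎

For example, let $k=d=1/\varepsilon$ and $\vartheta=32$. With about $d^2$ examples, the best learner needs about $d^2$ labels, as many as a passive learner. With $d^3$ examples it needs about $d$ labels. In between, the product of the two resources is $\widetilde\Theta(d^4)$.

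### 6.2 Lower Bound for Polynomial-Time Learners

Finding the hidden hyperplane from unlabeled examples is an instance of LPN. We use the following decision version, for a constant $\kappa\in(0,1)$. The case $\kappa=1/2$ is the noise rate used by Alekhnovich (2003).

**Assumption 2.** Let $z\in\mathbb F_2^{d-1}$ be uniform. Consider independent samples $(x,\langle z,x\rangle+e)$, with $x\in\mathbb F_2^{d-1}$ uniform and $e\sim\mathrm{Bern}(d^{-\kappa})$. No randomized polynomial-time algorithm distinguishes these samples from uniform vectors in $\mathbb F_2^d$ with non-negligible advantage.

**Theorem 6.** *Suppose Assumption 2 holds. Let $k$, $b$ and $1/\varepsilon$ be polynomially bounded, efficiently computable, positive integer functions of $d$ with $3b\varepsilon\le d^{-\kappa}$. Consider a $\mathrm{poly}(d)$-time learner for $\mathcal H_{\rm par}$ that makes at most $q$ queries. Suppose it achieves $L\le\varepsilon$ with probability at least $0.9$ on every realizable instance with $\theta_{\max}(\varepsilon)\le2b$. Then $q>kbd^\kappa/25$ for all large $d$.*

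Without a time limit, $\widetilde O(b(d+k))$ labels and polynomially many examples suffice, by Theorem 2. In polynomial time, $kbd$ labels suffice: query a basis of the sample in each cell and solve a linear system. So if Assumption 2 holds for every $\kappa<1$, the multiplicative rate $\theta kd$ is essentially optimal for efficient learners of this class.

Gaussian elimination also makes the passive learner of Chen et al. (2018) efficient here. With $b=1$, $k=d$ and $1/\varepsilon=\lceil3d^\kappa\rceil$, it uses $\widetilde O(d^{1+\kappa})$ labels, and no efficient active learner does substantially better. The theorem does not address learners equipped with an oracle for agnostic empirical risk minimization.

## 7 Conclusion

The additive label complexity of active MDL has a cost in unlabeled data, and Corollary 5 determines that cost up to logarithmic factors. It comes entirely from testing a candidate on each distribution, since training needs no more examples than passive learning does.

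Our bounds are worst-case over classes, and the tradeoff for particular classes such as halfspaces remains open. Our lower bounds also rely on queries being restricted to drawn examples. We do not know whether membership queries to $h^*$ remove the tradeoff for every class.

## Appendix A. Deferred Materials for Sections 4 and 5

We prove Theorems 2 and 3 together. The concentration inequalities we use are stated in Appendix D. Each phase relies on at most three events, each failing with probability at most $\delta'$, and we assume that they all hold.

**Correctness.** We show by induction that $L(f_j)\le2\nu+\alpha_j$. This is trivial for $j=0$, where $\alpha_0=1$.

Whenever $g_j$ errs, $f_{j-1}$ errs with probability at least $1/2$. Hence $L(g_j)\le4\nu+4\alpha_j$, and so $\rho(g_j,h^*)\le r_j$. We also have $\nu\le r_j$ and $\alpha_j\le r_j$. Since $\alpha_j>\varepsilon/4$, we have $5r_j\ge\nu+\varepsilon$. The hypotheses of Lemma 1 therefore hold.

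If $m=0$, Lemma 1 gives $L(f_j)\le\nu+\alpha_j$. This closes the induction and proves the error bound of Theorem 3.

If $m\ge1$, apply Lemma 12 with $\gamma=1/2$ to each of the $k$ samples in Step 2. For all $i$ and $h$, the number $\widehat S_i(h)$ of disagreements with $g_j$ satisfies
$$|\widehat S_i(h)-m\rho_i(h,g_j)|\le\tfrac12m\rho_i(h,g_j)+6\Gamma'.$$
It follows that $h^*\in V_j$, and that every $h\in V_j$ has $\rho_i(h,g_j)\le4r_j+24\Gamma'/m$. Thus $V_j\subseteq\mathbf B_i(5r_j+24\Gamma'/m)$, and
$$\Pr_{D_i}[x\in\mathrm{DIS}(V_j)]\le\pi_j:=\min\{1,\theta(5r_j+24\Gamma'/m)\}.\tag{1}$$

Refine now runs on the instance in which labels outside $\mathrm{DIS}(V_j)$ are replaced by $h^*(x)$. The replacement preserves the marginals and does not increase the error of $h^*$. Under each $D_i$ it changes the label with probability at most $\nu$. By Lemma 1, $f_j$ has error at most $\nu+\alpha_j$ on the modified instance, so $L(f_j)\le2\nu+\alpha_j$. Under Assumption 1, this is at most $\nu+\varepsilon$ when $j=j_0$.

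**Examples and labels.** In every phase, $r_j/\alpha_j=O((\nu+\varepsilon)/\varepsilon)$ and $1/\alpha_j=O(1/\varepsilon)$. Summing items 2–4 of Lemma 1 over the phases proves Theorem 3.

Under Assumption 1 we have $r_j\le14\alpha_j$. Each call to Refine then draws $\widetilde O((d+k)/\varepsilon)$ examples and makes $\widetilde O(\theta(d+k))$ queries apart from tests. Step 2 adds $km$ draws per phase.

A test example costs a label only if it lies in $\mathrm{DIS}(V_j)$. Let $T'=\widetilde O(1/\alpha_j)$ be the bound in item 4 of Lemma 1. Apply (1) and the Chernoff bound to the first $T'$ test examples from each distribution. The tests cost
$$O\big(kT'\pi_j+\ln(1/\delta')\big)=\widetilde O\Big(\theta k+\frac k\varepsilon\min\Big\{1,\frac{\theta d}{m}\Big\}\Big)$$
labels. Summing over the phases proves Theorem 2. ∎

## Appendix B. Deferred Materials for Section 5.1

Put $\gamma=\beta/(40r)$. We have $\Gamma=O((d+k)(\iota+\ln C))$ and $\ln(kN/\delta_0)=O(\iota+\ln C)$. A large enough $C$ therefore ensures $rn\ge1$ and
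$$e^{-rn/3}\le\min\Big\{\frac\beta2,\frac{\delta_0}{kN}\Big\},\qquad N\ge\frac{55\Gamma}{\gamma^2}.\tag{2}$$
Until Section B.4, we analyze one attempt of Algorithm 2 with the restart rule disabled.

### B.1 The Modified Error

For binary labels, $L_i(h)=L_i(g)+u_i(h)-2\Pr_{D_i}[h(x)=y\ne g(x)]$. Let $(x_1,y_1)$ be the first example of $Z\sim D_i^n$. By exchangeability,
$$\widetilde L_i(h)=L_i(h)+2\Pr\big[h(x_1)=y_1\ne g(x_1),\ h\text{ is not close on }Z\big].$$
Hence $\xi_i^t$ has conditional mean $\widetilde L_i(h^t)$.

Since $u_i(h^*)\le r$, the hypothesis $h^*$ fails to be close with probability at most $e^{-rn/3}\le\beta/2$. Therefore
$$L_i(h)\le\widetilde L_i(h)\le2\quad\text{for all }h,\qquad \widetilde L_i(h^*)\le L(h^*)+\beta.\tag{3}$$

### B.2 Best Responses from Few Labels

Imagine that all batches $(Z_{i,j})_{i\le k,\,j\le N}$ are drawn in advance with their labels, independently of the tests. Define
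$$R_i=\mathrm{DIS}(\mathbf B_i(5r))\cup\{x:g(x)\ne h^*(x)\}.$$
This region has mass at most $6\theta r$ under $D_i$. Call a batch from $D_i$ *misleading for* $h$ if $h$ is close on it although $u_i(h)>4r$.

**Lemma 7.** *With probability at least $1-4\delta_0$, the following hold for all $h\in\mathcal H$, all $(N_i)\in\{0,\dots,N\}^k$ and all $\lambda\in[0,1]^k$.*

*(a)* $\big|\sum_i\lambda_i\sum_{j\le N_i}(u(h,Z_{i,j})-u_i(h))\big|\le\gamma\sum_i\lambda_iN_iu_i(h)+3\Gamma/(\gamma n)$.

*(b)* $\big|\sum_i\lambda_i\sum_{j\le N_i}(\phi(h,Z_{i,j})-\phi_i(h))\big|\le\gamma\sum_i\lambda_iN_i\phi_i(h)+6r\Gamma/\gamma$.

*(c) At most $5\Gamma$ of the $kN$ batches are misleading for $h$.*

*(d) Every batch $Z_{i,j}$ has at most $12\theta rn$ examples in $R_i$.*

*Proof.* By Sauer's lemma, $\mathcal H$ has at most $(2kNn+1)^d$ patterns on two copies of the array. There are $(N+1)^k$ choices of $(N_i)$. For $\lambda=(1,\dots,1)$, part (a) follows from Lemma 12 applied to the individual examples. Part (b) follows from Lemma 12 applied to the batches and the functions $\phi/(2r)$.

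Setting some $N_i$ to zero gives (a) and (b) for all $\lambda\in\{0,1\}^k$. In each inequality the left side is convex in $\lambda$ and the right side is affine, so both extend to $[0,1]^k$.

A batch is misleading for a fixed $h$ with probability at most $e^{-rn/2}$. By (2), the expected number of such batches is at most 1. Which batches are misleading is determined by the pattern of $h$ and the set $\{i:u_i(h)>4r\}$, and there are at most $2^k\le(N+1)^k$ such sets. Lemma 12, with its parameter $\gamma$ set to 1, bounds the count by $2+3\Gamma\le5\Gamma$. This proves (c).

Part (d) follows from the Chernoff bound, (2) and a union bound. ∎

Call the array *good* if it satisfies Lemma 7. For a probability vector $w$, let $F(w)=\inf_{h\in\mathcal H}\sum_iw_i\widetilde L_i(h)$.

**Lemma 8.** *If the array is good, then in every round:*

1. *the total number of queries made so far in Step 2 is at most $24\theta rn\sum_iN_i$;*
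2. $\sum_iw_i^t\widetilde L_i(h^t)\le F(w^t)+\beta$.

*Proof.* Call a pool example from $D_i$ *relevant* if it lies in $R_i$. Suppose $u_i(h)\le4r$ and $h(x)\ne g(x)$. Then $h\in\mathbf B_i(5r)$, and one of $h(x)$ and $g(x)$ differs from $h^*(x)$. So $x\in R_i$.

Every irrelevant example of $A(h)$ therefore lies in a batch that is misleading for $h$. Each batch contributes at most $2rn$ examples to $A(h)$. By (c), $A(h)$ has at most $10rn\Gamma=U$ irrelevant examples.

Each iteration of Step 2 queries more than $2U$ new examples of some $A(h)$, so more than half of them are relevant. The total number of queries is thus at most twice the number of relevant examples in the pool. Part (d) now gives the first claim.

For the second claim, let $J(h)=\sum_iw_i^t(u_i(h)-2\phi_i(h))$. This differs from $\sum_iw_i^t\widetilde L_i(h)$ by a quantity that does not depend on $h$.

Each pool example has weight $w^t_i/(N_in)\le1/(Nn)$ in $\widehat J$. After Step 2, at most $2U$ examples of $A(h)$ are unqueried. Replacing $\phi^Q$ by $\phi$ therefore changes $\widehat J(h)$ by at most $4U/(Nn)=40r\Gamma/N$.

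Apply (a) and (b) with $\lambda_i=Nw_i^t/N_i\le1$, and divide by $N$. Using $1/n\le r$ and $\phi_i\le2r$, and then (2), we get
$$|\widehat J(h)-J(h)|\le\gamma(J(h)+8r)+\frac{15r\Gamma}{\gamma N}+\frac{40r\Gamma}{N}\le\gamma(J(h)+9r).$$
Let $J^*=\inf_hJ(h)$, so that $J^*\le J(h^*)\le r$. Since $h^t$ minimizes $\widehat J$,
$$(1-\gamma)J(h^t)\le(1+\gamma)J^*+18\gamma r.$$
Hence $J(h^t)-J^*\le20\gamma r/(1-\gamma)\le40\gamma r=\beta$. ∎

### B.3 The Hedge Iterates

Let $v=\sup_wF(w)$. By (3), $v\le L(h^*)+\beta\le2r$.

The second part of the next lemma is a version of Lemma 3 of Zhang et al. (2024). We follow their idea of bounding the KL divergence between iterates, and finish with the classical Rademacher–Menshov dyadic argument.

**Lemma 9.** *Condition on a good array. Then:*

1. *with probability at least $1-2\delta_0$, we have $\max_i\frac1T\sum_t\widetilde L_i(h^t)\le v+4\beta$;*
2. $\mathbb E\sum_i\max_{t\le T}w_i^t\le16\ln(k/\delta_0)\log^2T$.

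*Proof.* Let $\Phi_t=\ln\sum_i\exp(\eta\sum_{s<t}\xi_i^s)$, and let $\mathbb E_t$ condition on the tests before round $t$. Since $\xi_i^t\in[0,2]$ and $\eta\le1/6$, we have $e^{\eta\xi_i^t}\le1+\eta(1+2\eta)\xi_i^t$. Lemma 8 and the inequality $2\eta(v+\beta)\le\beta$ give
$$\mathbb E_te^{\Phi_{t+1}-\Phi_t}\le e^{\eta(F(w^t)+2\beta)}.\tag{4}$$

**Step 1: accuracy.** By (4) and Markov's inequality, with probability at least $1-\delta_0$,
$$\eta\max_i\sum_t\xi_i^t\le\Phi_{T+1}\le\eta T(v+2\beta)+\ln(k/\delta_0).$$
We also have $\mathbb E_te^{-\eta\xi_i^t}\le e^{-\eta(1-\eta)\widetilde L_i(h^t)}$. So with probability at least $1-\delta_0$, for every $i$,
$$\eta(1-\eta)\sum_t\widetilde L_i(h^t)\le\eta\sum_t\xi_i^t+\ln(k/\delta_0).$$
Write $\ell_i=\frac1T\sum_t\widetilde L_i(h^t)$. By the choice of $T$, the two bounds give $(1-\eta)\ell_i\le v+3\beta\le5r$. Thus $\ell_i\le6r$, and $\ell_i\le v+3\beta+6r\eta=v+4\beta$.

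**Step 2: distances between iterates.** Put $\Delta_s=v+2\beta-\mathbb EF(w^s)\ge0$. For $s<t$,
$$\mathrm{KL}(w^s\|w^t)=\Phi_t-\Phi_s-\eta\sum_{\tau=s}^{t-1}\langle w^s,\xi^\tau\rangle.$$
By (4) and Jensen's inequality, $\mathbb E[\Phi_{\tau+1}-\Phi_\tau]\le\eta(\mathbb EF(w^\tau)+2\beta)\le\eta(v+2\beta)$. For $\tau\ge s$, we have $\mathbb E_\tau\langle w^s,\xi^\tau\rangle\ge F(w^s)$.

Let $z^t=(\sqrt{w_i^t})_i$, a unit vector. Since $\|z^s-z^t\|_2^2\le\mathrm{KL}(w^s\|w^t)$, we obtain
$$\mathbb E\|z^s-z^t\|_2^2\le\eta(t-s)\Delta_s.\tag{5}$$

For every fixed $w$, $\mathbb E\Phi_{T+1}\ge\eta\sum_t\mathbb E\langle w,\xi^t\rangle\ge\eta TF(w)$. Taking the supremum over $w$ gives
$$\eta Tv\le\mathbb E\Phi_{T+1}\le\ln k+\eta\sum_t(v+4\beta-\Delta_t).$$
Since $\eta\beta T\le4\ln(k/\delta_0)$, it follows that
$$\eta\sum_t\Delta_t\le17\ln(k/\delta_0).\tag{6}$$

**Step 3: the maximum over time.** For a dyadic interval $I\subseteq[T]$, let $z_I$ be the average of $z^t$ over $I$. If $I$ has left half $I^-$ and right half $I^+$, put $y_I=(z_{I^+}-z_{I^-})/2$. Then $z_{I^\pm}=z_I\pm y_I$. By convexity and (5),
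$$\mathbb E\|y_I\|_2^2\le\frac{1}{4|I^-||I^+|}\sum_{s\in I^-}\sum_{t\in I^+}\eta|I|\Delta_s=\frac\eta2\sum_{s\in I^-}\Delta_s.$$
By (6), these expectations sum to at most $9\ln(k/\delta_0)$ over the intervals of any one length. For each coordinate $i$,
$$\max_tz_i^t\le z_{[T],i}+\sum_{l=1}^{\log T}\Big(\sum_{|I|=2^l}y_{I,i}^2\Big)^{1/2}.$$
Minkowski's inequality now gives
$$\Big(\mathbb E\sum_i\max_tw_i^t\Big)^{1/2}\le1+3\sqrt{\ln(k/\delta_0)}\,\log T,$$
which implies the second claim. ∎

### B.4 Proof of Lemma 1

Given a good array, the first restart condition occurs with probability at most $1/4$, by Lemma 9 and Markov's inequality. So does the second, because $L_i(g)\le2r$. An attempt therefore restarts with probability at most $1/2+4\delta_0\le2/3$. With probability at least $1-\delta/2$, one of the first $\lceil3\ln(2/\delta)\rceil$ attempts finishes.

Each attempt has a good array and satisfies the first part of Lemma 9, except with probability $6\delta_0$. Since $\lceil3\ln(2/\delta)\rceil\le7/\delta$, all of these attempts do so with probability at least $1-\delta/2$. By (3), the output then has error at most
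$$v+4\beta\le L(h^*)+5\beta=L(h^*)+\alpha.$$

The restart rule keeps $\sum_iN_i\le k+\widetilde O(N)=\widetilde O((d+k)r^2/\alpha^2)$. Multiplying by $n$ bounds the size of the pool, and Lemma 8 bounds the number of queries in it. An attempt also uses at most $T=\widetilde O(r/\alpha^2)$ test examples per distribution, and $O(rkTn)=\widetilde O(kT)$ further draws in Step 4. Summing over the attempts proves items 2–4. ∎

## Appendix C. Deferred Materials for Section 6

### C.1 The Parity Instances

Fix $p\in[6\varepsilon,1/b]$ and put $\zeta=3\varepsilon/p\le1/2$. Choose a nonzero vector $a_c\in\mathbb F_2^d$ for every cell $c$. Call a point $(c,x)$ *rare* if $\langle a_c,x\rangle=1$.

The marginal of $D_i$ gives mass $p$ to each cell in $\{i\}\times[b]$, and the rest to $\bot$. Within a cell, the point is uniform on the rare points with probability $\zeta$, and uniform on the other points otherwise. The rare points of each cell thus have total mass $3\varepsilon$.

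In the *null instance*, every label is $-1$. In *instance $c$*, the labels are given by $h_{c,a_c}$, so exactly the rare points of cell $c$ are positive. All these instances are realizable.

**Lemma 10.** *Each of these instances has $\theta_{\max}(\varepsilon)\le2b$. If a learner achieves $L\le\varepsilon$ with probability at least $0.9$ on all of them, then for every cell $c$, its run on the null instance queries a rare point of $c$ with probability at least $0.8$.*

*Proof.* On a cell $c$ of $D_i$, two hypotheses differ on a set $\{x:\langle w,x\rangle=1\}$. This set is empty if $w=0$, and it is the set of rare points if $w=a_c$. For any other $w$, the value $\langle w,x\rangle$ is uniform on both cosets of $a_c^\perp$, so the set has mass $p/2$.

Hence $\mathrm{DIS}(\mathbf B_i(r))$ has mass zero for $r<3\varepsilon$, at most $3\varepsilon b$ for $3\varepsilon\le r<p/2$, and at most $pb$ for $r\ge p/2$. In each case its mass is at most $2br$.

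Now run the learner on the null instance and on instance $c$, with the same examples and coins. The runs coincide unless a rare point of $c$ is queried. The errors of any classifier on the two instances sum to at least $3\varepsilon$, so if the runs coincide, one of them fails. This has probability at most $0.2$. ∎

**Lemma 11.** *Let $a_c$ be uniform among the nonzero vectors, and let $s=d-4$. Draw $x_1,\dots,x_s$ independently from cell $c$, and put $e_l=\langle a_c,x_l\rangle$. Let $P$ be the law of $(x_l,e_l)_{l\le s}$. Let $Q$ be the law under which the $x_l$ are uniform, the $e_l$ are $\mathrm{Bern}(\zeta)$, and all are independent. Then $\mathrm{TV}(P,Q)\le1/8$.*

*Proof.* We have $P(x,e)=Q(x,e)\,2^s\Pr_{a_c}[\langle a_c,x_l\rangle=e_l\text{ for all }l]$. If the $x_l$ are linearly independent, this system has at least $2^{d-s}-1$ nonzero solutions. In that case $P(x,e)\ge(1-2^{s-d})Q(x,e)$. Under $Q$, the vectors are dependent with probability at most $\sum_{l=0}^{s-1}2^{l-d}<2^{s-d}$. So the total variation distance is at most $2^{s-d+1}=1/8$. ∎

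### C.2 Proof of Theorem 4

Take $b=\lfloor\vartheta/2\rfloor$, so that $6\varepsilon\le1/b$. Consider a successful learner for $\mathcal H_{\rm par}$ with budgets $M$ and $q$.

**The terms in $k$.** Summing Lemma 10 over the cells gives $q\ge0.8kb$. A draw from $D_i$ is a rare point of a given cell of $D_i$ with probability $3\varepsilon$. By Lemma 10 again, the expected number of draws from $D_i$ on the null instance is at least $0.8/(3\varepsilon)$. Hence $M\ge k/(4\varepsilon)$.

**The tradeoff.** Let $s=d-4$ and $p=\min\{1/b,\ ks/(5M)\}$. We claim that
$$q\ge\frac{kbp}{60\varepsilon}.\tag{7}$$
Since $b\ge\vartheta/3$ and $s\ge d/2$, this gives the displayed bound of the theorem. If $p<6\varepsilon$, then (7) follows from $q\ge0.8kb$. So assume $p\ge6\varepsilon$.

Choose the vectors $a_c$ independently and uniformly among the nonzero vectors, and run the learner on the null instance. Let $M_c$ and $q_c$ count its draws and queries in cell $c$. Put $t=1/(5\zeta)$. Let $G_c$ be the event that one of the first $\lfloor t\rfloor$ queries in $c$ is at a rare point and is made before the $(s+1)$-st example of $c$ is drawn.

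Every answer is $-1$. Hence $G_c$ is determined by the pairs $(x_l,e_l)_{l\le s}$ of cell $c$ together with randomness independent of them. Under the law $Q$ of Lemma 11, the queried indices are independent of the bits $e_l$, so $G_c$ has probability at most $\zeta t=0.2$. Its true probability is therefore at most $0.2+1/8$.

If the learner queries a rare point of $c$, then $M_c>s$, or $q_c>t$, or $G_c$ occurs. By Lemma 10 and Markov's inequality,
$$0.8\le\frac{\mathbb EM_c}{s}+\frac{\mathbb Eq_c}{t}+0.2+\frac18.$$
Every draw lands in some cell with probability $bp$, so $\sum_c\mathbb EM_c\le bpM$. Averaging over the $kb$ cells and using $pM/(ks)\le0.2$, we get $q/(kbt)\ge1/4$. Thus $q\ge kb/(20\zeta)$, which is (7).

**The terms in $d$.** Here we use a different class. Let $b'=\lfloor\vartheta/8\rfloor\ge4$ and $\mathcal X=\{\bot\}\cup([d]\times[b'])$. For $\sigma\in[b']^d$, let $h_\sigma$ be positive exactly on the points $(j,\sigma_j)$. This class has VC dimension at most $d$.

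Let every $D_i$ put mass $8\varepsilon/d$ on each point of $[d]\times[b']$, and the rest on $\bot$. Then $\theta_{\max}(\varepsilon)\le8b'\le\vartheta$. Label by $h_\sigma$ for a uniformly random $\sigma$, and consider a successful learner with budgets $M$ and $q$.

Let $\hat\sigma_j$ be a point of row $j$ that the output is most likely to label positive. If $\hat\sigma_j\ne\sigma_j$, then row $j$ contributes at least $8\varepsilon/d$ to the error. Therefore
$$\frac1d\sum_j\Pr[\hat\sigma_j=\sigma_j]\ge0.9\cdot\frac78>\frac34.\tag{8}$$

Compare the true run with one in which all queries in row $j$ are answered $-1$. The second run is independent of $\sigma_j$, and the two coincide until $(j,\sigma_j)$ is queried. Let $q_j$ count the queries of the true run in row $j$.

If $\hat\sigma_j=\sigma_j$ and $q_j\le b'/4$, then $\sigma_j$ is either among the first $\lfloor b'/4\rfloor$ queries of the second run in row $j$, or it is that run's guess. Hence
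$$\Pr[\hat\sigma_j=\sigma_j]\le\frac{4\,\mathbb Eq_j}{b'}+\frac14+\frac1{b'}.$$
With (8), this gives $q\ge db'/16$.

Similarly, if $\hat\sigma_j=\sigma_j$, then either $(j,\sigma_j)$ was drawn or $\sigma_j$ is the guess of the second run. So $\Pr[\hat\sigma_j=\sigma_j]\le8\varepsilon M/d+1/4$, and (8) gives $M\ge d/(16\varepsilon)$.

Combining the two classes, a finite $\Lambda(M)$ requires $d+k\le20\varepsilon M$, and in all cases $\Lambda(M)=\Omega(\vartheta(d+k))$. ∎

### C.3 Proof of Theorem 6

Let $\tau=d^{-\kappa}$, with $d$ large enough that $\tau\le1/2$. Put $\zeta=2\tau(1-\tau)\in[\tau,1/2]$ and $p=3\varepsilon/\zeta$. Then $p\in[6\varepsilon,1/b]$, so Section C.1 applies. Let $t=1/(10\tau)$.

We build a distinguisher for Assumption 2.

1. It picks a cell $c$ uniformly at random and fixes arbitrary nonzero vectors $a_{c'}$ for the other cells.
2. It runs the learner for its time bound, simulating draws as in Section C.1 and answering every query with $-1$.
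3. When a draw lands in $c$, it takes a new challenge vector. With probability $\tau$ it flips the last coordinate and privately *marks* the example. It gives the resulting vector to the learner.
4. It accepts if one of the first $\lfloor t\rfloor$ examples queried in $c$ is marked.

The required biased coins can be simulated in polynomial time with negligible error.

Suppose the challenge vectors are uniform. Then the vectors given to the learner are independent of the marks, so the distinguisher accepts with probability at most $\tau t=0.1$.

Suppose instead that they are LPN samples with secret $z$, and put $a_c=(z,1)$. The inner product of $a_c$ with a vector given to the learner is the sum modulo 2 of its noise bit and its mark. This bit is $\mathrm{Bern}(\zeta)$, and given its value, the vector is uniform on the corresponding coset. The simulation is therefore a null instance.

In this simulation the other cells must be treated like $c$, so that the run does not depend on which cell was picked. To ensure this, we take the vectors in Step 1 to be $a_{c'}=(z_{c'},1)$ with independent uniform $z_{c'}$. Then all the cell vectors are independent and identically distributed, and the run is independent of $c$. The expected number of queries in $c$ is thus at most $q/(kb)$.

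Assume $q\le kbd^\kappa/25=0.4\,kbt$. By Lemma 10 and Markov's inequality, one of the first $\lfloor t\rfloor$ queries in $c$ is rare with probability at least $0.8-0.4=0.4$. Given the cell vectors and everything the learner sees, each rare example of $c$ is marked with probability $1/2$. This is because the two ways of being rare both have probability $\tau(1-\tau)$ and produce the same vector. So the distinguisher accepts with probability at least $0.2$.

If $q\le kbd^\kappa/25$ for infinitely many $d$, the distinguisher has advantage at least $0.1-o(1)$ for those $d$. This contradicts Assumption 2. ∎

## Appendix D. Additional Theorems and Lemmas

**Chernoff bounds.** Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

The next lemma is a relative deviation bound for variables that need not be identically distributed. Its proof uses offset symmetrization, as in Liang et al. (2015).

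**Lemma 12.** *Let $X_1,\dots,X_l$ be independent. Let $\Psi$ be a family of tuples $\psi=(\psi_1,\dots,\psi_l)$ of $[0,1]$-valued functions. Suppose that for any two realizations $x,x'$, the family produces at most $\Pi$ distinct vectors $(\psi_j(x_j),\psi_j(x'_j))_{j\le l}$. Write $\widehat S(\psi)=\sum_j\psi_j(X_j)$ and $S(\psi)=\mathbb E\widehat S(\psi)$. For any $\gamma\in(0,1]$, with probability at least $1-\delta$, every $\psi\in\Psi$ satisfies*
$$|\widehat S(\psi)-S(\psi)|\le\gamma S(\psi)+\frac3\gamma\ln\frac{2\Pi}{\delta}.$$

*Proof.* Let $a=\gamma/3$, let $X'$ be an independent copy of $X$, and let $\sigma_j$ be independent uniform signs. Abbreviate $\psi_j(X_j)$ and $\psi_j(X'_j)$ to $\psi_j$ and $\psi_j'$. For either sign, Jensen's inequality and symmetry give
$$\mathbb E\sup_\psi e^{2a[\pm(\widehat S-S)-a(\widehat S+S)]}\le\mathbb E\sup_\psi\prod_je^{2a\sigma_j(\psi_j-\psi_j')-2a^2(\psi_j+\psi_j')}\le\Pi.$$
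For the last step, condition on $X$ and $X'$, and bound the supremum by a sum over at most $\Pi$ vectors. Each term has mean at most 1, since $\cosh x\le e^{x^2/2}$ and $(\psi_j-\psi_j')^2\le\psi_j+\psi_j'$.

By Markov's inequality, with probability at least $1-\delta$, every $\psi$ satisfies
$$|\widehat S-S|\le a(\widehat S+S)+\frac{\ln(2\Pi/\delta)}{2a}.$$
Substituting $\widehat S+S\le2S+|\widehat S-S|$ and using $1-a\ge2/3$ completes the proof. ∎
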